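# The Distortion of Standard RLHF: Twice Optimal On-Policy, Exponential in Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) fits one Bradley–Terry reward to the comparisons of many different users and maximizes it under a KL budget. Its *distortion* is the factor by which the resulting average utility can fall short of the best one within that budget. Oko et al. (2026) proved a bound of $O(B\beta+\beta)$ for a modified algorithm that clips the reward to a narrow window. Here $\beta$ is the Bradley–Terry temperature, and $B$ bounds the log density ratio between the data distribution and the reference policy. We determine the distortion of the unmodified algorithm, and hence of Direct Preference Optimization. On on-policy data it is at most $\beta\coth(\beta/2)$ for every KL budget, even one shared across prompts. This is twice the information-theoretic optimum, and the factor two is asymptotically exact. Under mismatch we give an explicit formula, valid for all temperatures, mismatches and budgets, that is tight up to polylogarithmic factors in $\beta$ and the density ratio. For a constant budget and $B\le\beta/2$, it equals $\tilde\Theta(e^B\beta)$. Clipping is therefore unnecessary on-policy, while removing it off-policy costs an exponential factor.

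## 1 Introduction

RLHF (Christiano et al., 2017; Ouyang et al., 2022) and Direct Preference Optimization (DPO; Rafailov et al., 2023) treat preference data as if a single person had produced it. Gölz et al. (2025) asked how much average utility this loses when every user follows their own Bradley–Terry (BT) model. With one comparison per user, they showed that the best possible distortion is $\frac\beta2\coth\frac\beta2$, and that Nash Learning from Human Feedback (NLHF; Munos et al., 2024) attains it. They also showed that RLHF can have distortion $e^{\Omega(\beta)}$. They left open the on-policy case, in which the distribution $\mu$ of the compared responses equals the reference policy $\pi_{\rm ref}$.

Oko et al. (2026) traced the failure to the mismatch $B=\max_x\log(\mu(x)/\pi_{\rm ref}(x))$ and obtained the bound $O(B\beta+\beta)$. Their algorithm, however, clips the reward to a data-dependent interval of width at most $1/158$. The reward models they measured have gaps as large as 25 and 108, so this changes the algorithm substantially. Without clipping, they proved $O(\beta^2)$ on-policy and no upper bound off-policy. They expected that dropping the clipping would do no catastrophic harm. The original question thus remained open:

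*What is the distortion of RLHF when it optimizes the reward that it actually learned?*

**Table 1.** Distortion bounds for RLHF. The first column is the worst case over KL budgets $\tau$. The second takes $\tau=1$ and $B\le\beta/2$.

| | $\mu=\pi_{\rm ref}$ | Mismatch $B$ | Unrestricted mismatch |
|---|---|---|---|
| Gölz et al. | $\ge(1-o(1))\beta$ | – | $e^{\Omega(\beta)}$ |
| Oko et al., clipped | $\Theta(\beta)$ | $\tilde\Theta(B\beta+\beta)$ | – |
| Oko et al., unclipped | $O(\beta^2)$ | $\tilde\Omega(B\beta)$ | – |
| **This paper, unclipped** | $(1+o(1))\beta$ | $\tilde\Theta(e^B\beta)$ | $e^{(1+o(1))\beta}$ |

### 1.1 Our Contributions

- Section 3 settles the on-policy question, including the leading constant. Standard RLHF has distortion at most $\beta\coth(\beta/2)$ for every KL budget. The bound also holds when many prompts share one budget. The main new fact is that the KL divergence spent by RLHF gives a lower bound on the true utility of its output.

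- Section 4 bounds the distortion under mismatch by $O(\beta e^L)$, for an explicit exponent $L=L(\beta,B,\tau)$. It also gives a guarantee for filtering off-policy data, a direction proposed by Oko et al.

- Section 5 shows that $L$ is the correct exponent for all $\beta$, $B$ and $\tau$. The distortion can grow with the density ratio itself, rather than with its logarithm. This refutes the expectation that clipping is only a technical device.

### 1.2 Related Work

**Distortion in social choice theory.** Distortion was introduced by Procaccia and Rosenschein (2006). Without a KL constraint, RLHF selects a Borda winner (Siththaranjan et al., 2023). For the Borda rule, Gölz et al. (2025) proved a lower bound of $(1-o(1))\beta$. Alipour and Goyal (2026) proved the upper bound $\beta\coth(\beta/2)$ with uniformly weighted opponents. These results use only the order of the rewards. Under a KL constraint their magnitudes matter too, and we show that the same bound survives on-policy.

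**Utilitarian analysis of alignment methods.** The closest works are Gölz et al. (2025) and Oko et al. (2026). Our Lemma 3.2 refines their linearizations of the sigmoid. From Oko et al. we take the normalization of the reward, a bound on its range, and two ideas: mixing $\mu$ into $\pi_{\rm ref}$, and comparing feasible policies with an error linear in $\tau$. Other work changes the algorithm or the feedback, using group information (Brodkey et al., 2026) or response times (Echenique et al., 2026). Halpern et al. (2026) survey the area.

## 2 Problem Setting

We use the model of Oko et al. (2026), without reward clipping. Let $A$ be a finite set of alternatives. For $g:A\to\mathbb R$ and $\pi\in\Delta(A)$, write $g(\pi)=\mathbb E_{x\sim\pi}[g(x)]$.

**Generation of preference data.** A user has a utility vector $u\in[0,1]^A$ drawn from a distribution $\mathcal D$. Fix $\beta\ge1$ and put
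$$v=\beta u,\qquad U(x)=\mathbb E[u(x)],\qquad V=\beta U.$$
The user sees two independent draws $x,y$ from a distribution $\mu$ with full support. They prefer $x$ with probability $\sigma(v(x)-v(y))$, where $\sigma(s)=1/(1+e^{-s})$.

We often use $T(s)=2\sigma(s)-1=\tanh(s/2)$. This function is odd, increasing and $\frac12$-Lipschitz, and $|T''|\le T'$. On $[0,\infty)$ it is concave, hence subadditive.

**Reward estimation.** In the large-sample limit, the reward $r\in\mathbb R^A$ maximizes
$$\mathbb E_{u,\ x,y\sim\mu}\big[\sigma(v(x)-v(y))\log\sigma(r(x)-r(y))\big].$$
The maximizer is unique up to a shift. It is characterized by the first-order condition
$$a(x):=\mathbb E_{u,\,y\sim\mu}\big[T(v(x)-v(y))\big]=\Phi(r(x)),\qquad\text{where }\ \Phi(s):=\mathbb E_{y\sim\mu}\big[T(s-r(y))\big].\tag{1}$$
Here $a$ is the centered Borda score, and $a(\mu)=0$. Let $d=\mathbb E_{u,\,y\sim\mu}[T(v(y))]$. We fix the shift by requiring $\Phi(0)=-d$, and define
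$$b=a+d=\Phi(r)-\Phi(0).$$
Since $v\ge0$, we have $b\ge0$ and therefore $r\ge0$. Also $b(\mu)=d$.

**Policy optimization.** Write $\mathrm{KL}(\pi)$ for $\mathrm{KL}(\pi\|\pi_{\rm ref})$. Given $\tau>0$, a policy is *feasible* if $\mathrm{KL}(\pi)\le\tau$. The policy $\pi_{\rm RLHF}$ is any feasible maximizer of $r(\pi)$. Recall the Gibbs variational inequality
$$g(\pi)\le \mathrm{KL}(\pi)+\log\mathbb E_{\pi_{\rm ref}}[e^g],\tag{2}$$
with equality exactly when $\pi\propto\pi_{\rm ref}e^g$. For $\eta>0$, let $\pi_\eta\propto\pi_{\rm ref}e^{\eta r}$. By (2) and continuity in $\eta$, there are two cases:

- If $\tau<-\log\pi_{\rm ref}(\arg\max r)$, then $\pi_{\rm RLHF}=\pi_\eta$ for an $\eta$ with $\mathrm{KL}(\pi_\eta)=\tau$.
- Otherwise, $\pi_{\rm RLHF}$ is supported on $\arg\max r$.

KL-regularized RLHF and DPO over unrestricted policies also return some $\pi_\eta$ (Rafailov et al., 2023; Gölz et al., 2025). Our results apply to them with $\tau=\mathrm{KL}(\pi_\eta)$.

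**Distortion.** Let $\pi^*$ maximize $U$ among feasible policies. Set $\mathsf{Dist}(\pi)=U(\pi^*)/U(\pi)$, with $0/0=1$. An instance has *mismatch at most $B$* if $\mu\le e^B\pi_{\rm ref}$. We write $D(\beta,B,\tau)$ for the supremum of $\mathsf{Dist}(\pi_{\rm RLHF})$ over all such instances.

**Several prompts.** In Theorem 3.1 we also allow a distribution over finitely many prompts, each with its own $A,\mathcal D,\mu,\pi_{\rm ref}$ and $r$. Reward, utility and KL divergence are then averaged over prompts. Both $\pi_{\rm RLHF}$ and $\pi^*$ may divide the budget freely. The two cases above persist: either one common $\eta$ spends the whole budget, or $\pi_{\rm RLHF}$ is supported on $\arg\max r$ in every prompt.

## 3 On-Policy Setting

**Theorem 3.1.** *Suppose that $\mu=\pi_{\rm ref}$. For every $\tau>0$, with one prompt or several,*
$$\mathsf{Dist}(\pi_{\rm RLHF})\le\beta\coth(\beta/2)=\beta\,\frac{1+e^{-\beta}}{1-e^{-\beta}}.$$

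**The price of a single reward model.** This bound is twice the optimal distortion. By Proposition 5.2, the worst case over $\tau$ is at least $\beta-\frac12\log\beta-1$. On-policy, the worst-case advantage of NLHF over RLHF is therefore a factor $2-o(1)$.

**When the sampling distribution is irrelevant.** Suppose the population's aggregate win probabilities happen to follow a BT model. Then reward differences do not depend on $\mu$, so the same bound holds under any mismatch.

### 3.1 Proof Overview of Theorem 3.1

We use four lemmas, proved in Appendix A.1. The first three hold for any $\pi_{\rm ref}$.

Define $G(s)=\max\{2s,T^{-1}(s)\}$ on $(-1,1)$. It equals $2s$ for $s\le0$ and $T^{-1}(s)$ for $s\ge0$. It is increasing, convex and continuously differentiable.

**Lemma 3.2 (Utility sandwich).**

1. $V\ge G(a)+2d\ge2b$ *pointwise.*
2. $T(\beta)U\le b+d$ *pointwise, and* $T(\beta)U(\mu)\le d$.

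A learned reward can be much larger than the corresponding utility. The next lemma shows that this can happen only if $\mu$ has enough mass on alternatives with high rewards. Let $M_\eta=\eta^{-1}\log\mathbb E_\mu[e^{\eta r}]$.

**Lemma 3.3 (Reward overshoot).** *Pointwise,*

1. $r-M_\eta\le G(a)$ *for $\eta\ge1$;*
2. $\eta(r-M_\eta)\le\max\{1,\eta\}V+\log2$ *for all $\eta>0$.*

**Lemma 3.4 (Borda regret).** *For every $\eta>0$ and every policy $\pi'$,*
$$b(\pi')\le b(\pi_\eta)+\frac{\mathrm{KL}(\pi')}{2\eta}.$$

On-policy, $\eta(r-M_\eta)$ is exactly $\log(\pi_\eta/\pi_{\rm ref})$. A bound on the overshoot thus becomes a bound on the KL divergence.

**Lemma 3.5 (KL divergence certifies utility).** *If $\mu=\pi_{\rm ref}$, then for every $\eta>0$,*
$$V(\pi_\eta)\ge2d+\frac{\mathrm{KL}(\pi_\eta)}{\max\{1,\eta\}}.$$

*Proof of Theorem 3.1.* First let $\pi$ be supported on $\arg\max r=\arg\max b$. Then $b(\pi)\ge b(\mu)=d$, so Lemma 3.2 gives
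$$T(\beta)\max_xU(x)\le b(\pi)+d\le 2b(\pi)\le V(\pi).\tag{3}$$
This settles the second case of Section 2, for any $\pi_{\rm ref}$.

For the first case, put $c_\eta=1$ if $\eta\le1$ and $c_\eta=1/(2\eta)$ otherwise. We claim that in each prompt, every policy $\pi'$ satisfies
$$T(\beta)U(\pi')\le V(\pi_\eta)+c_\eta\big(\mathrm{KL}(\pi')-\mathrm{KL}(\pi_\eta)\big).\tag{4}$$

If $\eta\le1$, apply (2) to $g=T(\beta)U\in[0,1]$. Since $e^g\le1+2g$ and $g(\mu)\le d$, we get $T(\beta)U(\pi')\le\mathrm{KL}(\pi')+2d$. Lemma 3.5 then gives (4).

If $\eta>1$, Lemmas 3.2 and 3.4 give
$$T(\beta)U(\pi')\le b(\pi_\eta)+\Big(d+\frac{\mathrm{KL}(\pi_\eta)}{2\eta}\Big)+\frac{\mathrm{KL}(\pi')-\mathrm{KL}(\pi_\eta)}{2\eta}.$$
The first two terms are each at most $V(\pi_\eta)/2$, by Lemmas 3.2 and 3.5 respectively. This proves (4).

Now take $\pi'=\pi^*$ and average (4) over prompts. The coefficient $c_\eta$ is common to all prompts, so the last term averages to at most zero. Hence $T(\beta)U(\pi^*)\le\beta U(\pi_{\rm RLHF})$. ∎

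## 4 Off-Policy Setting

From now on there is one prompt. For $s\ge0$, define
$$\phi_s(p)=ps+\log(1-p+pe^{-s}),\qquad \kappa(s)=\max_{p\in[0,1]}\phi_s(p).$$
The number $\kappa(s)$ is the largest KL divergence that a log density ratio with range $s$ can produce. It is the logarithm of Specht's (1960) ratio. Let $t>0$ solve $\kappa(t)=\tau$, and put $\bar\tau=\min\{\tau,1\}$. Define $H\ge0$ and $L\in[0,\beta)$ by
$$H=(B-\tau+\log\bar\tau)_+,\qquad L+\frac{tL}{\beta-L}=H.\tag{5}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $\beta\ge1$, $B\ge0$ and $\tau>0$,*
$$D(\beta,B,\tau)\le C\beta e^{L}.$$

**Reading the exponent.** Theorem 5.1 matches this bound up to a factor $O(N^4)$, where
$$N=1+\min\{B,\beta\}+\log\beta.$$
Write $H'=\min\{H,\beta\}$. Since $(H-L)(\beta-L)=tL$, we have $H'-\sqrt{tH'}\le L\le H'$. Three regimes are worth noting.

- If $\tau\ge B$ or $\tau\le e^{-B}$, then $L=0$ and $D=\Theta(\beta)$.
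- If $\tau=\Theta(1)$ and $B\le\beta/2$, then $L=B-O(1)$ and $D=\tilde\Theta(e^B\beta)$.
- As $B\to\infty$, we have $L\to\beta$. The worst case over all instances is thus $e^{\beta\pm O(\log\beta)}$ for large $\beta$, which identifies the exponent in the $e^{\Omega(\beta)}$ bound of Gölz et al.

**Filtering off-policy data.** The theorem penalizes only alternatives that $\mu$ overweights. Truncated importance weights (Ionides, 2008) therefore suffice to repair the data.

**Corollary 4.2.** *Fix $\gamma\ge1$ and let $k=\min\{1,\pi_{\rm ref}/(\gamma\mu)\}$. Keep each comparison of $x$ and $y$ with probability $k(x)k(y)$, and run RLHF on the kept data. The distortion is at most $C\beta/\omega$, where $\omega=\sum_x\min\{\gamma\mu(x),\pi_{\rm ref}(x)\}$. For $\gamma=1$, this is*
$$\frac{C\beta}{1-\mathrm{TV}(\mu,\pi_{\rm ref})}.$$

*Proof.* A kept pair consists of independent draws from $\min\{\gamma\mu,\pi_{\rm ref}\}/\omega$, which has mismatch at most $\log(1/\omega)$. Apply Theorem 4.1 with $L\le B$. ∎

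### 4.1 Proof Overview of Theorem 4.1

Any two feasible policies have comparable utilities, up to an additive $O(\bar\tau)$. We may therefore assume that $V(\pi_{\rm RLHF})$ is much smaller than $\bar\tau e^{-L}$. Let $m$ be the median reward under $\mu$.

If $m\le1$, small rewards are bounded by a constant times $V$, and Lemma 3.3 controls the large ones. This gives distortion $O((1+L)\beta)$.

If $m>1$, we reach a contradiction. The extreme case is $m=\beta$. Low utility then confines nearly all of the policy to rewards in $[0,\beta-L-1]$. Spending the budget on that range requires $\eta>t/(\beta-L)$. But the alternatives with reward at least $m$ have reference mass at least $e^{-B}/2$, and they have $V\ge\frac13$. Such a tilt multiplies their mass by about $e^{\tau+\eta L}$. By (5), they then contribute more utility than we assumed.

The full proof is in Appendix A.3.

## 5 Lower Bounds

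### 5.1 Lower Bound under Mismatch

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $\beta\ge1$, $B\ge0$ and $\tau>0$,*
$$D(\beta,B,\tau)\ge\max\Big\{\frac\beta4,\ \frac{c\,\beta e^L}{N^4}\Big\}.$$
*Four alternatives suffice.*

*Proof overview.* Almost all comparisons involve a good alternative $z$, whose reference mass is $e^{-B}$. The reference policy mostly produces a worthless alternative $o$ or a decoy $x$. Only an $O(e^{-L})$ fraction of users value the decoy.

Both $o$ and $x$ almost always lose to $z$. The reward measures log odds, so it still ranks $x$ well above $o$. RLHF spends its budget moving mass from $o$ to $x$ and gains almost nothing. The same budget could have been spent on a rare alternative $y$ of constant utility. Clipping avoids this failure by giving $o$ and $x$ the same reward. See Appendix B.1 for the full proof.

The idea of making RLHF waste its budget also underlies Theorem 6 of Gölz et al. and Theorem 5.1 of Oko et al. Our construction identifies how little mismatch it needs. The failure does not depend on the mismatch bound being one-sided: for $\tau=1$, the distortion is still $e^{\Omega(\min\{B,\beta\})}$ under $|\log(\mu/\pi_{\rm ref})|\le B$ (Remark B.1).

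### 5.2 Lower Bound without Mismatch

The following is a quantitative form of the Borda lower bound of Gölz et al. (2025, Theorem 5). Appendix B.2 gives a proof for completeness.

**Proposition 5.2.** $\sup_\tau D(\beta,0,\tau)\ge\beta-\frac12\log\beta-1$.

## 6 Discussion and Practical Implications

On-policy data lets standard RLHF and DPO come within a factor two of the best possible worst-case guarantee. Off-policy data can cost a factor close to the full density ratio. The mild dependence on $B$ found by Oko et al. is thus a real benefit of clipping. When the data cannot be collected on-policy, these bounds favor clipping the reward or filtering the data.

Two questions remain.

- **Can the remaining factors be removed?** Theorems 4.1 and 5.1 differ by $O(N^4)$, which is polynomial in $\beta$ when $B$ is. For each fixed $\tau$, the exact on-policy constant is also open.
- **What survives with restricted models?** Like Oko et al., we assume infinite data and unrestricted rewards and policies. Restricted reward classes introduce further failures (Ge et al., 2024).

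## A Proof of Upper Bounds

Throughout, $Z=\mathbb E_{\pi_{\rm ref}}[e^{\eta r}]$ and $f=\pi_\eta/\pi_{\rm ref}=e^{\eta r}/Z$.

### A.1 Lemmas from Section 3

*Proof of Lemma 3.2.* Let $p,q\ge0$. We first check that
$$G(T(p-q))+2T(q)\le p.$$
If $p\ge q$, the left side is $p-q+2T(q)$. If $p<q$, it is $2(T(q)-T(q-p))$. Both are at most $p$, because $T$ is $\frac12$-Lipschitz and $T(0)=0$. Substitute $p=v(x)$ and $q=v(y)$, average over $u$ and $y\sim\mu$, and apply Jensen's inequality to $G$. This gives $V\ge G(a)+2d$, and $G(a)\ge2a$ completes part 1.

Next,
$$T(p)\le T(p-q)+2T(q).$$
For $p\ge q$ this follows from subadditivity. For $p<q$, both $T(p)$ and $T(q-p)$ are at most $T(q)$. Concavity also gives $T(\beta)u(x)\le T(v(x))$. Averaging these inequalities yields $T(\beta)U\le a+2d=b+d$ and $T(\beta)U(\mu)\le d$. ∎

*Proof of Lemma 3.3.* The expression
$$T(r(x)-r(y))=\frac{e^{r(x)}-e^{r(y)}}{e^{r(x)}+e^{r(y)}}$$
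is convex in $e^{r(y)}$. By (1) and Jensen's inequality,
$$a(x)\ge T\big(r(x)-\log\mathbb E_\mu[e^r]\big).\tag{6}$$
Part 1 follows because $G\ge T^{-1}$ and $M_\eta\ge M_1$ for $\eta\ge1$. Since $G(a)\le V$, part 2 also holds for $\eta\ge1$.

Let $\eta<1$. Lemma 3.2 gives $a\le T(V)$. Moreover, $\sigma(s)\le\min\{1,e^s\}\le e^{\eta s}$. Hence
$$\tfrac12e^{-V(x)}\le\sigma(-V(x))\le\frac{1-a(x)}2=\mathbb E_{y\sim\mu}[\sigma(r(y)-r(x))]\le e^{\eta(M_\eta-r(x))}.$$
Taking logarithms proves part 2. ∎

*Proof of Lemma 3.4.* Let $\nu\propto\pi_{\rm ref}e^{2\eta b}$. By (2) and its equality case,
$$2\eta b(\pi')\le\mathrm{KL}(\pi')+2\eta b(\nu)-\mathrm{KL}(\nu)\le \mathrm{KL}(\pi')+2\eta b(\nu).$$
The ratio $\pi_\eta/\nu$ is proportional to $e^{\eta(r-2\Phi(r))}$. Since $0\le\Phi'\le\frac12$, both this ratio and $b$ are nondecreasing functions of $r$. Their covariance under $\nu$ is therefore nonnegative, which says that $b(\nu)\le b(\pi_\eta)$. ∎

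*Proof of Lemma 3.5.* By Lemma 3.2, it suffices to show
$$\mathbb E_{\pi_\eta}[G(a)]\ge\mathrm{KL}(\pi_\eta)/\max\{1,\eta\}.$$
Here $\log f=\eta(r-M_\eta)$, so the case $\eta\ge1$ follows from Lemma 3.3(1).

For $\eta<1$, define $\tilde a(x)=\mathbb E_{y\sim\mu}[T(\eta r(x)-\eta r(y))]$. The argument for (6), applied to $\eta r$, gives $G(\tilde a)\ge\log f$. Thus $\mathbb E_{\pi_\eta}[G(\tilde a)]\ge\mathrm{KL}(\pi_\eta)$.

It remains to compare $a$ with $\tilde a$. The function $\psi=fG'(\tilde a)$ is nondecreasing in $r$. By convexity of $G$ and oddness of $T$,
$$
\begin{aligned}
\mathbb E_{\pi_\eta}[G(a)-G(\tilde a)]&\ge\mathbb E_\mu[\psi\,(a-\tilde a)]\\
&=\tfrac12\mathbb E_{x,y\sim\mu}\Big[(\psi(x)-\psi(y))\big(T(r(x)-r(y))-T(\eta r(x)-\eta r(y))\big)\Big].
\end{aligned}
$$
Both factors are nonnegative when $r(x)\ge r(y)$ and nonpositive otherwise. The expectation is therefore nonnegative. ∎

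### A.2 Auxiliary Lemmas

We use one result of Oko et al. (2026, Lemma B.1): *for any $\mu$ with full support and any distribution of $v$ on $[0,\beta]^A$, the population maximum likelihood reward satisfies $\max r-\min r\le\beta$.* It is needed only for Theorem 4.1.

**Lemma A.1.** *With our normalization, $0\le r\le\beta$.*

*Proof.* As in their paper, add an alternative of utility zero and sampling mass $\varepsilon$, and give it reward zero. It has the lowest Borda score, so by the cited result all rewards lie in $[0,\beta]$. Any limit point as $\varepsilon\to0$ satisfies (1) and $\Phi(0)=-d$, and hence equals $r$. ∎

**Lemma A.2.**

1. *If $\pi,\pi'$ are feasible and $0\le g\le M$, then $g(\pi')\le2g(\pi)+8M\bar\tau$.*
2. *If a policy $\rho$ satisfies $\rho\le K\pi_{\rm ref}$ and $\lambda\in[0,1]$, then $\mathrm{KL}((1-\lambda)\pi_{\rm ref}+\lambda\rho)\le\lambda\log(1+\lambda K)$.*

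*Proof.* Part 1 is trivial for $\tau\ge1$. Otherwise, use $\|\sqrt\pi-\sqrt{\pi_{\rm ref}}\|_2^2\le\mathrm{KL}(\pi)$, and the same for $\pi'$. The triangle inequality gives $\sqrt{g(\pi')}\le\sqrt{g(\pi)}+2\sqrt{M\tau}$. Now square both sides.

For part 2, let $g\le1+\lambda K$ be the density of the mixture with respect to $\pi_{\rm ref}$. The divergence is $(1-\lambda)\mathbb E_{\pi_{\rm ref}}[\log g]+\lambda\mathbb E_\rho[\log g]$. The first term is nonpositive by Jensen's inequality. ∎

**Lemma A.3.**

1. *The function $\kappa$ is convex and strictly increasing, with $\kappa(0)=0$. We have $s^2/9\le\kappa(s)\le s$ for $s\le1$, and $\bar\tau t\le4\tau$.*
2. *For $s>0$, the maximizer $p_s$ of $\phi_s$ satisfies $\frac12\le p_s<1$ and $(1-p_s)s\le1$.*
3. *Any random variable $X\in[0,s]$ satisfies $\mathbb E[X]+\log\mathbb E[e^{-X}]\le\kappa(s)$.*

*Proof.* Each $\phi_s(p)$ is convex in $s$, and
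$$\log\cosh(s/2)=\phi_s(\tfrac12)\le\kappa(s)\le s.$$
This gives the claims about $\kappa$. It also gives $t\le2\tau+2\log2\le4\max\{1,\tau\}$, so $\bar\tau t\le4\tau$.

The function $\phi_s$ is concave in $p$, and differentiation gives $p_s=(1-e^{-s})^{-1}-s^{-1}$. Thus $p_s=\frac12+\frac12(\coth\frac s2-\frac2s)$ and $(1-p_s)s=1-s/(e^s-1)$, proving part 2.

For part 3 with $s>0$, put $p=\mathbb E[X]/s$. Convexity gives $\mathbb E[e^{-X}]\le1-p+pe^{-s}$. The case $s=0$ is trivial. ∎

### A.3 Proof of Theorem 4.1

By (3), we may assume that $\pi:=\pi_{\rm RLHF}=\pi_\eta$ with $\mathrm{KL}(\pi)=\tau$. Write $W=V(\pi)$, so that $U(\pi)\le W$. We must show $U(\pi^*)\le Ce^LW$.

**Step 1: a bound for arbitrary mismatch.** Let $w=\Phi'(0)$. Since $|\Phi''|\le\Phi'$,
$$w(1-e^{-r})\le b\le w(e^r-1).$$
We also have
$$b(x)=\mathbb E[T(v(x)-v(y))-T(-v(y))]=\mathbb E[T(r(x)-r(y))-T(-r(y))].$$
Because $T'\ge e^{-\beta}/2$ on $[-\beta,\beta]$, Lemma A.1 gives $\max\{V,r\}\le2e^\beta b$.

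Put $\Gamma=\max\{we^\beta,\beta\}$. Where $r\le1$, we have $V\le2e^\beta w(e^r-1)\le4\Gamma r$. Where $r\ge1$, we have $V\le\beta\le\Gamma r$. In the other direction, $r/(1-e^{-r})\le1+r\le2\beta$ gives $wr\le2\beta b$. Together with $r\le2e^\beta b$, this yields $\Gamma r\le2\beta e^\beta b\le\beta e^\beta V$. Since $\pi$ maximizes the reward,
$$\beta U(\pi^*)\le4\Gamma r(\pi^*)\le4\Gamma r(\pi)\le4\beta e^\beta W.$$
This proves the theorem when $L\ge\beta-1$. From now on, assume $L<\beta-1$, and put
$$\eta_0=\frac t{\beta-L}\le t,\qquad h=\eta_0L=H-L.$$

**Step 2: reduction to low utility.** Lemma A.2(1) gives $U(\pi^*)\le2W+8\bar\tau$. We may therefore assume
$$W\le\delta\bar\tau e^{-L},\qquad\delta=10^{-3}.\tag{7}$$

Choose a value $m$ of $r$ with $\mu(r\le m)\ge\frac12$ and $\mu(r\ge m)\ge\frac12$. Let $m'=\max\{m,1\}$ and $S=\{r\ge m'\}$. In the expression
$$\Phi(m')-\Phi(0)=\mathbb E_{y\sim\mu}[T(m'-r(y))+T(r(y))],$$
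the integrand is nonnegative. By subadditivity, it is at least $T(1)>\frac13$ when $r(y)\le m$. Hence $\Phi(m')-\Phi(0)\ge\frac16$, and $V\ge2b\ge\frac13$ on $S$. Using $\bar\tau e^B\le e^{\tau+H}$ and (7), we get
$$\pi(S)\le3W,\qquad\mathbb E_\mu[f\mathbf 1_S]\le e^B\pi(S)\le3\delta e^{\tau+h}.\tag{8}$$

Since $\Phi''\le\Phi'$, the function $\xi\mapsto\Phi(\log\xi)$ is concave. Thus $b\ge\frac16(e^r-1)/(e^{m'}-1)$ outside $S$. Combining this with the bound on $S$, we have everywhere
$$e^{\min\{r,m'\}}-1\le3e^{m'}V.\tag{9}$$

Finally, let $\zeta=\mathbb E_\mu[f]=e^{\eta M_\eta}/Z$. Lemma 3.3(2) gives
$$\log f\le(1+\eta)V+\log(2\zeta).\tag{10}$$

**Step 3: the case $m\le1$.** Since $r\ge0$, we have $Z\ge1$ and $\log f\le\eta r$. Outside $S$, this gives $f\le e^\eta$ and, by (9), $\log f\le9\eta V$. By (8),
$$2\zeta\le2e^\eta+6\delta e^{\tau+h}\le e^{1+\eta+\tau+h}.$$
Applying (10) on $S$, we obtain
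$$\tau=\mathbb E_\pi[\log f]\le9\eta W+(1+\eta)W+3W(1+\eta+\tau+h)=13\eta W+W(4+3\tau+3h).$$
By (7) and Lemma A.3(1), $Wh\le\delta\bar\tau tLe^{-L}\le2\delta\tau$. The last term above is therefore at most $13\delta\tau$, and $\tau\le14\eta W$. Lemma 3.4 now gives, for every policy $\pi'$,
$$b(\pi')\le W/2+7W\,\mathrm{KL}(\pi')/\tau.\tag{11}$$

In particular, $b(\pi^*)\le8W$. Next let $\nu=(1-\bar\tau)\pi_{\rm ref}+\bar\tau\mu$. By Lemma A.2(2),
$$\mathrm{KL}(\nu)\le\bar\tau\log(1+\bar\tau e^B)\le\bar\tau(1+\tau+L+tL)\le(2+5L)\tau.$$
Thus (11) gives $\bar\tau d\le b(\nu)\le(15+35L)W$.

Lemma 3.2 implies $T(\beta)U\le b+\min\{U,d\}$. Applying Lemma A.2(1) to $\min\{U,d\}$ yields
$$T(\beta)U(\pi^*)\le8W+2W+8\bar\tau d\le(130+280L)W.$$
Since $T(\beta)>\frac13$, this is the required bound.

**Step 4: the case $m>1$ is impossible.** Now $m'=m$ and $\mu(S)\ge\frac12$. Let $f_m=e^{\eta m}/Z$. Both $f_m$ and $\zeta$ are at most $\mathbb E_\mu[f\mid S]$, which is at most $6\delta e^{\tau+h}$ by (8). Hence
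$$\log(2\zeta)\le\tau+h-2,\qquad\Lambda:=\tau+h-2-\log f_m\ge0.$$
Define
$$P=\eta\,\mathbb E_\pi[(r-m)_+],\qquad\Delta=\mathbb E_\pi[(m-r)_+].$$
We have $\log f=\log f_m+\eta(r-m)$. Averaging this identity under $\pi$, and separately applying (10) on $S$, gives
$$\Lambda=h-2+P-\eta\Delta,\qquad P\le(1+\eta)W+\pi(S)\Lambda.\tag{12}$$
Substituting the second relation into the first,
$$(1-\pi(S))\Lambda+\eta(\Delta-W)\le h-1.\tag{13}$$

By Jensen's inequality and (9), $e^{m-\Delta}\le1+3e^mW$. With $k=\min\{m,L+1\}\ge1$, assumption (7) then gives $e^{-\Delta}\le(1+3e\delta)e^{-k}$. Hence $\Delta-W\ge k-\frac12$. Both terms on the left of (13) are thus nonnegative, and
$$h\ge1,\qquad\Lambda\le2h,\qquad\eta\le\frac h{k-1/2}\le2h.$$
Returning to (12), we find
$$P\le9hW\le9\delta\bar\tau\eta_0Le^{-L}\le4\delta\bar\tau\eta_0.\tag{14}$$

We next choose $\theta\ge0$ such that
$$\eta\theta\le t-\eta_0,\qquad Q:=\eta\,\mathbb E_\pi\big[(\min\{r,m\}-\theta)_+\big]\le17\delta\bar\tau\eta_0.\tag{15}$$
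For $s,\theta\ge0$ we have $(s-\theta)_+\le e^{-\theta}(e^s-1)$. By (9), $Q\le3\eta e^{m-\theta}W$. There are two cases.

- If $m\ge L+1$, take $\theta=\beta-L-1$. Here $\eta\le h/(L+\frac12)\le\eta_0$, so $\eta\theta\le t-\eta_0$. Since $m\le\beta$, we get $Q\le3\eta_0e^{L+1}W\le9\delta\bar\tau\eta_0$.
- If $m<L+1$, take $\theta=0$. Here $\eta\le2h/m$. Since $e^s/s$ increases on $[1,\infty)$, we get $Q\le6hWe^{L+1}/(L+1)\le17\delta\bar\tau\eta_0$.

This proves (15). Let $X=\eta\min\{r,\theta\}$, which lies in $[0,t-\eta_0]$. Then $X\le\eta r$ and $\mathbb E_\pi[\eta r]\le\mathbb E_\pi[X]+Q+P$. Also $\mathbb E_\pi[e^{-\eta r}]=1/Z$. Lemma A.3, (14) and (15) give
$$
\begin{aligned}
\tau&=\mathbb E_\pi[\eta r]+\log\mathbb E_\pi[e^{-\eta r}]\\
&\le\kappa(t-\eta_0)+21\delta\bar\tau\eta_0\\
&\le\tau-\eta_0\tau/t+21\delta\bar\tau\eta_0.
\end{aligned}
$$
The last line uses convexity of $\kappa$. Since $\tau/t\ge\bar\tau/4>21\delta\bar\tau$, this is a contradiction. ∎

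## B Proof of Lower Bounds

If $\mu(z)\ge1-\varepsilon$ for some alternative $z$, then (1) implies, for every alternative $j$,
$$\big|\sigma(r(j)-r(z))-\mathbb E_u[\sigma(v(j)-v(z))]\big|\le\frac\varepsilon{1-\varepsilon}.\tag{16}$$
As $\varepsilon\to0$, reward differences are thus determined by the win probabilities against $z$.

### B.1 Proof of Theorem 5.1

**The bound $\beta/4$.** Take alternatives $o,x,y$ with $\mu=\pi_{\rm ref}=(1-2\varepsilon,\varepsilon,\varepsilon)$. Every user has $v(o)=0$ and $v(x)=1$. A quarter of the users have $v(y)=\beta$, and the rest have $v(y)=0$.

As $\varepsilon\to0$, (16) gives $T(r(x)-r(o))\to T(1)$ and $T(r(y)-r(o))\to T(\beta)/4<T(1)$. For small $\varepsilon$, we have $\pi_{\rm RLHF}=\pi_\eta$ with $\mathrm{KL}(\pi_\eta)=\tau$. Moreover $\eta\to\infty$, since along any subsequence with bounded $\eta$ the divergence would tend to zero. Hence $\pi_\eta(y)/\pi_\eta(x)\to0$. Exchanging the masses of $x$ and $y$ preserves feasibility, so
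$$\mathsf{Dist}(\pi_\eta)\ge\frac{\pi_\eta(x)/4}{\pi_\eta(x)/\beta+\pi_\eta(y)/4}\longrightarrow\frac\beta4.$$

This also proves the second bound when $L\le6$, so assume $L>6$. If $L>\beta-1$, decrease $B$ until $L=\beta-1$. This increases neither $D$ nor $N$, and it changes $e^L$ by a factor of at most $e$. We may thus assume $5\le L\le\beta-1$. Then
$$B>\tau,\qquad e^{-B}=\bar\tau e^{-\tau-H},\qquad h:=H-L\le tL.$$

**(i) Parameters.** Set
$$s=\max\{t,1/L\},\qquad p=\frac{p_s\tau}{\kappa(s)},\qquad\alpha=\frac{pe^{-s}}{1-p+pe^{-s}},\qquad R=\min\{\beta,(2+s)L\}.$$
Tilting an event of probability $\alpha$ by the factor $e^s$ raises its probability to $p$. The binary KL divergence is $\mathrm{kl}(p\|\alpha)=\phi_s(p)$. This is at least $\tau$, because $\phi_s$ is concave, $\phi_s(0)=0$ and $\tau\le\kappa(s)$. We claim that
$$\bar\tau/2\le p\le\min\{1,9L^2\tau\},\qquad\frac p\alpha\le e^{\tau+1},\qquad\frac{sL}{R-L}\le h+1.\tag{17}$$

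If $s=t$, then $p=p_t\ge\frac12$ and $\log(p/\alpha)=\tau+(1-p)t\le\tau+1$. If $s=1/L$, then $\kappa(s)\le1$ gives $p\ge\tau/2$, and $\log(p/\alpha)\le s\le1$. In both cases $p\le\tau/\kappa(1/L)\le9L^2\tau$. The last ratio in (17) equals $h$ when $R=\beta$ and $s=t$. In all other cases it is at most $1$, using $R-L\ge1$. This proves (17).

For $\tau\le1$, we have $R\le6L$. For $\tau>1$, we have $R\le\min\{\beta,6\tau L\}\le6N^2$, because $\tau,L\le B$. In both cases, (17) gives
$$(p+\bar\tau)R\le60N^3\bar\tau.\tag{18}$$

**(ii) Users.** The alternatives are $o,x,y,z$. Every user has $v(o)=0$ and $v(z)=R$. Independently, $v(x)=R$ with probability $q$, and $v(y)=\beta$ with probability $\frac13$. Each of these is zero otherwise. Choose $q$ to satisfy
$$q/2+(1-q)\sigma(-R)=\sigma(-L).$$
Then $0<q\le2e^{-L}$.

**(iii) Distributions and rewards.** Set
$$\pi_{\rm ref}(o)=1-\alpha,\qquad\pi_{\rm ref}(z)=e^{-B},\qquad\pi_{\rm ref}(y)=e^{-B}/\beta,$$
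and give the remaining mass to $x$. This mass is positive, since (17) implies $\alpha\ge e^{H-B}/(2e)>2e^{-B}$. Let $\mu=(1-\varepsilon)\mathbf 1_z+\varepsilon\pi_{\rm ref}$, where $\mathbf 1_z$ is the point mass at $z$. Then $\mu\le e^B\pi_{\rm ref}$.

Shift the reward so that $r(o)=0$, which does not affect the policy. By (16), as $\varepsilon\to0$,
$$r(z)\to R,\qquad r(x)\to R-L,\qquad\sigma(r(y)-r(z))\to\tfrac13\sigma(\beta-R)+\tfrac23\sigma(-R)\in[\tfrac16,\tfrac12).$$
Using (17) and $\sigma(-L)<\frac16$, fix $\varepsilon$ small enough that
$$0<r(x)<r(y)<r(z),\qquad s\,\frac{r(z)-r(x)}{r(x)}\le h+2.\tag{19}$$

**(iv) Utility of RLHF.** Since $\tau<B=-\log\pi_{\rm ref}(z)$, we have $\pi_{\rm RLHF}=\pi_\eta$ with $\mathrm{KL}(\pi_\eta)=\tau$. We claim that $\eta r(x)\le s$. Otherwise $\pi_\eta(\{x,y,z\})>p>\alpha$, and data processing gives the contradiction $\tau>\mathrm{kl}(p\|\alpha)\ge\tau$. Therefore
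$$f(x)\le\frac{e^{\eta r(x)}}{1-\alpha+\alpha e^{\eta r(x)}}\le\frac p\alpha.$$
By (17) and (19),
$$f(y)\le f(z)=f(x)e^{\eta(r(z)-r(x))}\le e^{\tau+h+3}.$$
It follows that $\pi_\eta(x)\le p$, that $\pi_\eta(z)\le e^3\bar\tau e^{-L}$, and that $\pi_\eta(y)\le e^3\bar\tau e^{-L}/\beta$. By (18),
$$V(\pi_\eta)\le2pRe^{-L}+e^3\bar\tau(R+1)e^{-L}=O(N^3\bar\tau e^{-L}).$$

**(v) A better feasible policy.** Let $\lambda=\bar\tau/(5N)$ and $\nu=(1-\lambda)\pi_{\rm ref}+\lambda\mathbf 1_y$. By Lemmas A.2(2) and A.3(1),
$$\mathrm{KL}(\nu)\le\lambda\log(1+\bar\tau\beta e^B)\le\lambda(1+\log\beta+\tau+L+tL)\le\frac{\tau(2+\log\beta+5L)}{5N}\le\tau.$$
Since $U(\nu)\ge\lambda/3$, the distortion is at least $\beta\lambda/(3V(\pi_\eta))=\Omega(\beta e^L/N^4)$. ∎

**Remark B.1 (Two-sided mismatch).** Let $\tau=1$ and let $\min\{B,\beta\}$ be large. Run the construction with $B/8$ in place of $B$, and take $\varepsilon=e^{-B}$. Then $e^{-B}\le\mu/\pi_{\rm ref}\le e^B$ and $R\le6L\le3B/4$. All win probabilities against $z$ lie in $[\sigma(-R),\frac12]$. By (16), the rewards are within $O(\varepsilon e^R)=O(e^{-B/4})$ of their limits. Since $R-L\ge1$ and $sL=O(B)$, this accuracy suffices for (19). As $L=\Omega(\min\{B,\beta\})$, the distortion is $e^{\Omega(\min\{B,\beta\})}$.

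### B.2 Proof of Proposition 5.2

Let $k=\log\beta$. On alternatives $(z,x,y)$, let
$$v=\begin{cases}(\beta,\,0,\,\beta-k)&\text{with probability }\varepsilon,\\(0,\,0,\,\beta)&\text{with probability }\varepsilon T(k),\\(0,\,2\varepsilon,\,0)&\text{otherwise.}\end{cases}$$
For small $\varepsilon$, the margins against $z$ are
$$\mathbb E[T(v(y)-v(z))]=\varepsilon T(k)(T(\beta)-1)\le0,\qquad\mathbb E[T(v(x)-v(z))]=\varepsilon(1-T(\beta))-O(\varepsilon^2)>0.$$
If $\mu=\pi_{\rm ref}$ is close enough to $\mathbf 1_z$, then $x$ is the unique maximizer of $a$, and hence of $r$. Choose $\tau$ so large that every policy is feasible. RLHF then outputs $x$. Since $T(k)\ge1-2/\beta$,
$$\mathsf{Dist}(\pi_{\rm RLHF})\ge\frac{U(y)}{U(x)}\ge\frac\beta2\Big(1-\frac k\beta+T(k)\Big)\ge\beta-\frac12\log\beta-1.\qquad∎$$
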